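# Which Local Nash Equilibria Can the Conjugate Gradient Method Find?

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate gradient (CG) methods have been proposed for finding a local Nash equilibrium (LNE) of a generative adversarial network (GAN). Each player uses a positive learning rate and a nonnegative momentum coefficient computed from its own gradients. Existing guarantees do not separate these methods from ordinary momentum, which fails even on bilinear games. We determine exactly when they work, for exact gradients and for every LNE of a smooth zero-sum game that satisfies a local error bound. Some CG-type algorithm converges locally at a linear rate if and only if the nonzero imaginary eigenvalues of the game Jacobian are simple. Whenever this is possible, the classical Polak–Ribière–Polyak formula, truncated to $[0,1/2]$, achieves it with alternating updates and constant learning rates. A constant multiple of the formula achieves it with simultaneous updates. By contrast, every predetermined nonnegative momentum schedule fails once there is a single such eigenvalue. For nondegenerate convex–concave games, convergence holds from any bounded set. For bilinear games, we prove upper and lower complexity bounds that are both inversely quadratic in the gap between singular values.

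**Table 1.** Can the parameters be chosen so that the algorithm converges locally at a linear rate? See Theorem 3.3.

| Nonzero imaginary eigenvalues | Gradient or momentum method, any nonnegative schedule | CG, any nonnegative rule | CG, formula (2) with constant learning rates |
|---|---|---|---|
| None | Yes | Yes | Yes |
| Present, all simple | **No** | **Yes** | **Yes** |
| At least one repeated | **No** | **No** | **No** |

## 1 Introduction

Training a GAN is a game between a generator and a discriminator. The analysis of the two time-scale update rule [Heu+17] assumes that the underlying gradient flows have asymptotically stable attractors. This assumption can fail. When the data lie on a low-dimensional set, the Jacobian at the equilibrium can have purely imaginary eigenvalues, and the players then circle the solution [MGN18].

Constant positive momentum does not remove this rotation [Gid+19, ZY20], and neither does any schedule of nonnegative learning rates [SA25]. The standard remedies give some gradient a negative weight. They include optimism [Pop80, Das+18], negative momentum [Gid+19, SWA26], and negative learning rates [SA25].

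Naganuma and Iiduka [NI23] proposed instead to let each player compute its momentum coefficient from a nonlinear CG formula. In their experiments this improved on stochastic gradient descent (SGD) and momentum SGD.

### 1.1 Motivation

For constant learning rates, [NI23] assumes bounded iterates and proves a bound of the form $\mathcal O(N^{-1})+C_1a+C_2\beta$. Here $a$ is the learning rate and $\beta$ bounds the momentum coefficient. The bound does not tend to zero, and it is the same for CG and ordinary momentum. Two questions remain.

- Can a CG formula with constant learning rates find equilibria that ordinary momentum cannot?
- Which equilibria are out of reach for every CG formula?

### 1.2 Contributions of this paper

- We identify an obstruction for the whole family. In the Dirac-GAN of dimension at least two, the area spanned by the players' parameter vectors never decreases, however the nonnegative learning rates and CG parameters are chosen (Theorem 3.1).
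- We show that this is the only obstruction to local linear convergence. If the nonzero imaginary eigenvalues are simple, the Polak–Ribière–Polyak (PRP) formula converges linearly with constant learning rates. We assume neither bounded iterates nor an attractor of the gradient flow (Theorems 3.2 and 3.3).
- We determine how the complexity of simultaneous updates grows as two singular values of a bilinear game approach each other (Theorem 3.4).

The closest negative results concern constant momentum [Gid+19, ZY20] or predetermined learning rates without momentum [SA25]. Theorem 3.1 allows all parameters to depend arbitrarily on the run. Theorem 3.2 shows that those earlier results do not extend to adaptive momentum on generic bilinear games.

The closest positive idea is the "win or learn fast" principle [BV02] and its gradient-based version [BP03]. It stabilizes two-action games through state-dependent learning rates. Damping a conservative system by scalar feedback, under a condition that separates its frequencies, goes back to [JQ78]. To our knowledge, it was not known that a classical CG formula supplies such feedback, or that this formula succeeds whenever any CG-type algorithm does.

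## 2 Mathematical Preliminaries

### 2.1 Problem formulation

The generator minimizes $\mathcal L_G$ over $\theta\in\mathbb R^\Theta$, and the discriminator minimizes $\mathcal L_D$ over $w\in\mathbb R^W$. Write $z=(\theta,w)$, $s_+=\max\{s,0\}$, and
$$F(z)=\big(\nabla_\theta\mathcal L_G(z),\ \nabla_w\mathcal L_D(z)\big).$$

**Assumption 2.1.** The point $z^*$ satisfies $F(z^*)=0$ and the following conditions.

- (A1) $F$ is continuously differentiable near $z^*$.
- (A2) The Jacobian has the form $J:=\nabla F(z^*)=\begin{pmatrix}A&B\\-B^\top&C\end{pmatrix}$, where $A$ and $C$ are symmetric positive semidefinite.
- (A3) For some $\mu>0$, we have $\|F(z)\|\ge\mu\operatorname{dist}(z,F^{-1}(0))$ near $z^*$.

Conditions (A1) and (A2) hold at every LNE of a $C^2$ zero-sum game, with no convexity assumption. Condition (A3) holds if $J$ is invertible or $F$ is affine. It also holds if the zeros of $F$ form a $C^1$ manifold with tangent space $\ker J$ at $z^*$.

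**Problem 2.1.** Find a zero of $F$, called a *stationary LNE* in [NI23].

List the nonzero purely imaginary eigenvalues of $J$, with multiplicity, as $\pm\mathrm i\sigma_1,\dots,\pm\mathrm i\sigma_r$, where $\sigma_1\ge\dots\ge\sigma_r>0$ and $r\ge0$. We call the $\sigma_j$ the *undamped frequencies*. For the bilinear game $\mathcal L_G=-\mathcal L_D=\langle\theta,Bw\rangle$, they are the nonzero singular values of $B$.

### 2.2 Conjugate gradient methods

**Algorithm 1** ([NI23], with exact gradients). Fix $\tau\in\{0,1\}$ and $z_0$, and set $d_{-1}^G=0$ and $d_{-1}^D=0$. For $n\ge0$, choose $a_n,b_n,\beta_n^G,\beta_n^D\ge0$ and set
$$
\begin{aligned}
g_n&=\nabla_\theta\mathcal L_G(\theta_n,w_n),& d_n^G&=-g_n+\beta_n^Gd_{n-1}^G,&\theta_{n+1}&=\theta_n+a_nd_n^G,\\
k_n&=\nabla_w\mathcal L_D(\theta_{n+\tau},w_n),& d_n^D&=-k_n+\beta_n^Dd_{n-1}^D,&w_{n+1}&=w_n+b_nd_n^D.
\end{aligned}\tag{1}
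$$

The case $\tau=0$ is the simultaneous algorithm analyzed in [NI23]. The case $\tau=1$ is the alternating version used in the toy experiment of that paper.

For a *gain* $\lambda\ge0$, we consider
$$
\beta_n^G=\min\Big\{\frac12,\ \lambda\frac{\langle g_n,g_n-g_{n-1}\rangle_+}{\|g_{n-1}\|^2}\Big\},\qquad
\beta_n^D=\min\Big\{\frac12,\ \lambda\frac{\langle k_n,k_n-k_{n-1}\rangle_+}{\|k_{n-1}\|^2}\Big\}.\tag{2}
$$
The value is $1/2$ if the denominator vanishes, and the value at $n=0$ is irrelevant. For $\lambda=1$, this is the PRP formula [PR69, Pol69] with the positive part of [GN92] and the cap $1/2$ of [NI23].

A *rule* assigns nonnegative parameter sequences to each initial point, with all parameters bounded by a common constant. It may use complete knowledge of the game. A *schedule* is a rule that does not depend on the initial point. A rule *converges linearly near $z^*$* if there are $M\ge1$ and $\rho\in(0,1)$ such that
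$$\|F(z_n)\|\le M\rho^n\|F(z_0)\|\tag{3}$$
for all $n$ and all $z_0$ in a neighborhood of $z^*$.

### 2.3 Relationship between the PRP formula and the optimistic method

The following heuristic is not used in the proofs. If $g_n$ changes slowly and its norm is growing, then (2) gives
$$d_n^G\approx-g_n-\lambda\frac{g_ng_n^\top}{\|g_n\|^2}(g_n-g_{n-1}).$$
This is the optimistic correction, projected onto the current gradient. It damps any rotation along which a player's gradient norm varies. It cannot detect a rotation along which both norms are constant, and such a rotation requires a repeated frequency.

## 3 Conjugate Gradient Method for Local Nash Equilibrium Problem

### 3.1 Arbitrary learning rate rule

**Theorem 3.1.** Consider Algorithm 1 with either value of $\tau$ and arbitrary nonnegative parameters.

(i) [Adaptive parameters] Let $\Theta=W\ge2$, $\mathcal L_G=\ell_G(\langle\theta,w\rangle)$, and $\mathcal L_D=\ell_D(\langle\theta,w\rangle)$, where $\ell_G'\ge0\ge\ell_D'$. Then the area
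$$S_n=\sqrt{\|\theta_n\|^2\|w_n\|^2-\langle\theta_n,w_n\rangle^2}$$
is nondecreasing. In particular, $\|z_n\|^2\ge2S_0$ for all $n$.

(ii) [Schedules] Let $\Theta=W=1$ and $\mathcal L_G=-\mathcal L_D=\sigma\theta w$ with $\sigma>0$. For every schedule, the linear map $z_0\mapsto z_n$ has determinant at least $1$.

Part (i) covers constant and diminishing learning rates, line searches, restarts, and every nonnegative CG formula.

### 3.2 Constant learning rate rule

**Assumption 3.1.**

- (C1) $a_n=\alpha h$ and $b_n=h/\alpha$, where $\alpha>0$ is fixed and $h>0$.
- (C2) The CG parameters are given by (2). If $r\ge1$, the gain satisfies
$$\lambda>4(1-\tau)\chi,\qquad \chi:=\Big(\sum_j\sigma_j^2\Big)^{1/2}\Big(\sum_j\sigma_j^{-2}\Big)^{1/2}.$$
- (C3) The undamped frequencies are distinct.

Any ratio of learning rates is allowed. For alternating updates, the classical value $\lambda=1$ always satisfies (C2).

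**Theorem 3.2.** Let Assumptions 2.1 and 3.1 hold, and put $M=2\max\{\alpha,1/\alpha\}$.

(i) [Local convergence] There are $h_0,c>0$ with the following property. For each $h\le h_0$, every run starting in a suitable neighborhood of $z^*$ converges to a stationary LNE and satisfies
$$\|F(z_n)\|\le Me^{-ch^2n}\|F(z_0)\|\qquad(n\ge0).\tag{4}$$
If $F$ is affine, this holds for every $z_0$.

(ii) [Robustness] If $J$ is invertible, then $h_0$ and $c$ can be chosen so that, for each $h\le h_0$, the conclusion of (i) also holds near any stationary point of any $C^2$ game whose Jacobian there is within $h^2/M$ of $J$. That game need not be zero-sum.

(iii) [Convergence from bounded sets] Suppose that $\mathcal L_G=-\mathcal L_D$ is $C^2$ and convex–concave, $F$ is Lipschitz continuous, and $J$ is invertible. For every $R>0$, there are $h_0,c>0$ such that (4) holds and $z_n\to z^*$ whenever $h\le h_0$ and $\|z_0-z^*\|\le R$.

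Together, the two theorems give the classification in Table 1.

**Theorem 3.3.** Let Assumption 2.1 hold, and fix either value of $\tau$.

(i) [Momentum] Some schedule converges linearly near $z^*$ if and only if there are no undamped frequencies.

(ii) [CG] Some rule converges linearly near $z^*$ if and only if the undamped frequencies are distinct. In that case, (2) does so with any gain satisfying (C2) and sufficiently small constant learning rates.

### 3.3 Convergence rate on bilinear games

Let $\mathcal L_G=-\mathcal L_D=\langle\theta,Bw\rangle$, where $B$ has nonzero singular values $1=\sigma_1>\dots>\sigma_r$ and $r\ge2$. Put
$$\delta=\min_{j<r}\Big(1-\frac{\sigma_{j+1}}{\sigma_j}\Big),\qquad\kappa=\frac1{\sigma_r},\qquad K=\sum_j\sigma_j^{-2}\le r\kappa^2 .$$

**Theorem 3.4.** Let $\tau=0$.

(i) [Upper bound] There are absolute constants $\eta,c>0$ such that (2), with $\lambda=K/\eta$ and $a_n=b_n=\eta^2\delta/(\kappa^2K)$, satisfies
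$$\|F(z_n)\|\le2\exp\Big(-\frac{c\,\delta^2n}{\kappa^4K^2}\Big)\|F(z_0)\|\quad\text{for all }z_0\text{ and }n.$$

(ii) [Lower bound] Consider runs with arbitrary $\beta_i^G,\beta_i^D\in[0,1/2]$ and arbitrary learning rates satisfying $a_i\ge b_i$ for all $i$. There is a nonstationary $z_0$ such that, for every $M\ge1$, any such run with
$$\max_{i\le n}\|F(z_i)\|\le M\|F(z_0)\|\quad\text{and}\quad\|F(z_n)\|\le\tfrac12\|F(z_0)\|$$
has $n>(64M^2\delta)^{-2}$. The same holds for runs with $a_i\le b_i$ for all $i$.

For bounded $r$ and $\kappa$, halving the gradient without ever more than doubling it therefore takes $\Theta(\delta^{-2})$ iterations, and (2) attains this order. Since $\delta\le(\log\kappa)/(r-1)$, part (ii) also gives a lower bound of order $r^2/(M^4\log^2\kappa)$ on *every* such game.

## 4 Examples

**Toy example.** For the objective $(1+x^2)(100-y^2)$ tested in [NI23], we have $J=\operatorname{diag}(200,2)$. This lies in the first row of Table 1, consistent with the convergence of all the methods tested there.

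**Dirac-GAN.** In the model of [MGN18], the data are a point mass at $0$, the generator is a point mass at $\theta$, and the discriminator is linear. Both the zero-sum and non-saturating losses have the form in Theorem 3.1(i), and the origin is the only stationary point. Its Jacobian satisfies (A2) with $A=C=0$ and $B$ a positive multiple of the identity. In dimension one, alternating PRP converges locally at a linear rate without regularization, while no schedule does. In dimension two or more, no rule converges to the origin from any linearly independent pair $\theta_0,w_0$.

**Bilinear games.** Almost every matrix $B$ has distinct singular values. Hence, on almost every bilinear game, alternating PRP with small constant learning rates converges from every initial point. If such a $B$ is invertible, Theorem 3.2(ii) shows that the rate on $\langle\theta,Bw\rangle-\epsilon\|w\|^2$ is uniform as $\epsilon\downarrow0$. No schedule has a uniform bound (3), since that bound would pass to $\epsilon=0$.

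## 5 Conclusion

Adaptive CG momentum converges linearly at equilibria where no nonnegative momentum schedule does. Repeated undamped frequencies are its exact limit, and the PRP formula reaches that limit.

The results concern exact gradients, and we report no experiments. The admissible learning rates depend on the game, and the constants in Theorem 3.2 come from a compactness argument. The bounds in Theorem 3.4 match in $\delta$ but not in $r$ or $\kappa$, and the lower bound weakens if large transient growth is allowed.

## References

- [BP03] B. Banerjee and J. Peng. Adaptive policy gradient in multiagent learning. AAMAS, 2003.
- [BV02] M. Bowling and M. Veloso. Multiagent learning using a variable learning rate. *Artificial Intelligence* 136, 2002.
- [Das+18] C. Daskalakis, A. Ilyas, V. Syrgkanis, and H. Zeng. Training GANs with optimism. ICLR, 2018.
- [DS73] C. M. Dafermos and M. Slemrod. Asymptotic behavior of nonlinear contraction semigroups. *J. Funct. Anal.* 13, 1973.
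- [Gid+19] G. Gidel et al. Negative momentum for improved game dynamics. AISTATS, 2019.
- [GN92] J. C. Gilbert and J. Nocedal. Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* 2, 1992.
- [Heu+17] M. Heusel et al. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. NeurIPS, 2017.
- [JQ78] V. Jurdjevic and J. P. Quinn. Controllability and stability. *J. Differential Equations* 28, 1978.
- [MGN18] L. Mescheder, A. Geiger, and S. Nowozin. Which training methods for GANs do actually converge? ICML, 2018.
- [MS90] J. Mallet-Paret and H. L. Smith. The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *J. Dynam. Differential Equations* 2, 1990.
- [MV74] H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. *J. London Math. Soc.* (2) 8, 1974.
- [NI23] H. Naganuma and H. Iiduka. Conjugate gradient method for generative adversarial networks. AISTATS, 2023. arXiv:2203.14495.
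- [Pol69] B. T. Polyak. The conjugate gradient method in extremal problems. *USSR Comput. Math. Math. Phys.* 9, 1969.
- [Pop80] L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes* 28, 1980.
- [Pos06] A. Postnikov. Total positivity, Grassmannians, and networks. arXiv:math/0609764, 2006.
- [PR69] E. Polak and G. Ribière. Note sur la convergence de méthodes de directions conjuguées. *Rev. Française Informat. Recherche Opérationnelle* 3, 1969.
- [SA25] H. Shugart and J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
- [SWA26] H. Shugart, S. Wang, and J. M. Altschuler. Negative momentum for convex-concave optimization. arXiv:2604.17145, 2026.
- [ZY20] G. Zhang and Y. Yu. Convergence of gradient methods on bilinear zero-sum games. ICLR, 2020.

## Appendix A. Lemmas

Throughout, $F_n=F(z_n)$, $d_n=(d_n^G,d_n^D)$, and $m_n=(m_n^G,m_n^D)=(\beta_n^Gd_{n-1}^G,\beta_n^Dd_{n-1}^D)$.

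The first lemma is an instance of total nonnegativity in a Grassmannian [Pos06]. The same cyclic sign pattern appears in monotone feedback systems [MS90].

**Lemma A.1.** For $u_1,\dots,u_4\in\mathbb R^2$ and $i<j$, put $P_{ij}=\det(u_i,u_j)$. The following operations change only the listed minors.

| | Operation | New minors |
|---|---|---|
| O1 | $u_1\leftarrow\beta u_1-su_4$ | $P_{12}\leftarrow\beta P_{12}+sP_{24}$, $\ P_{13}\leftarrow\beta P_{13}+sP_{34}$, $\ P_{14}\leftarrow\beta P_{14}$ |
| O2 | $u_2\leftarrow u_2+au_1$ | $P_{23}\leftarrow P_{23}+aP_{13}$, $\ P_{24}\leftarrow P_{24}+aP_{14}$ |
| O3 | $u_3\leftarrow\beta u_3+su_2$ | $P_{13}\leftarrow\beta P_{13}+sP_{12}$, $\ P_{23}\leftarrow\beta P_{23}$, $\ P_{34}\leftarrow\beta P_{34}+sP_{24}$ |
| O4 | $u_4\leftarrow u_4+bu_3$ | $P_{14}\leftarrow P_{14}+bP_{13}$, $\ P_{24}\leftarrow P_{24}+bP_{23}$ |

If $a,b,\beta,s\ge0$ and all six minors are nonnegative, they remain nonnegative and $P_{24}$ does not decrease.

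*Proof of Lemma A.1:* Expand each minor using bilinearity and antisymmetry. $\square$

**Lemma A.2.** Under (A2), the following hold.

(i) $\ker J=\ker J^\top$.

(ii) The multiplicity of $\sigma>0$ among the undamped frequencies is the dimension of
$$V_\sigma=\{(p,q):Ap=0,\ Cq=0,\ Bq=\sigma p,\ B^\top p=\sigma q\}.$$
There are orthonormal families $(p_j)_{j\le r}$ and $(q_j)_{j\le r}$ with $(p_j,q_j)\in V_{\sigma_j}$.

(iii) Let $\zeta=(x,y)$ solve $\dot\zeta=-J\zeta$, with $\zeta(0)\perp\ker J$ and $\|\zeta(t)\|=1$ for all $t\ge0$. Then there are phases $\phi_j$ and numbers $E_j\ge0$ with $\sum_jE_j=1$ such that
$$x=\sum_j\sqrt{E_j}\cos(\sigma_jt+\phi_j)p_j,\qquad y=\sum_j\sqrt{E_j}\sin(\sigma_jt+\phi_j)q_j.$$
In particular,
$$\langle x,\dot x\rangle=-\frac12\sum_j\sigma_jE_j\sin(2\sigma_jt+2\phi_j).\tag{5}$$

*Proof of Lemma A.2:* For a complex vector $\zeta=(x,y)$, we have $\operatorname{Re}\zeta^*J\zeta=x^*Ax+y^*Cy\ge0$. Equality holds exactly when $Ax=0$ and $Cy=0$, that is, when $(J+J^\top)\zeta=0$. This gives (i).

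It also shows that $(p,q)\mapsto(p,\mathrm iq)$ maps the complexification of $V_\sigma$ onto the eigenspace of $\mathrm i\sigma$. That eigenvalue is semisimple because $\|e^{-tJ}\|\le1$ for $t\ge0$. For $(p,q)\in V_\sigma$ and $(p',q')\in V_{\sigma'}$, we have
$$\sigma'\langle p,p'\rangle=\sigma\langle q,q'\rangle,\qquad\sigma\langle p,p'\rangle=\sigma'\langle q,q'\rangle.$$
The two inner products vanish if $\sigma\ne\sigma'$ and agree otherwise. This proves (ii).

In (iii), the span of the orbit is $J$-invariant and lies in $\ker(J+J^\top)$. By (i), it is orthogonal to $\ker J$. Thus $J$ is skew-symmetric and invertible on it, so it lies in the span of the vectors $(p_j,0)$ and $(0,q_j)$. Solving the equation in these coordinates gives the formulas. $\square$

For a differentiable curve $\zeta=(x,y)$, define
$$\Psi_\zeta=\|\dot x\|^2+(1-2\tau)\|\dot y\|^2-2\lambda\langle x,\dot x\rangle^2 .$$

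**Lemma A.3.** Under (A2), (C2), and (C3), there is $T_0>0$ such that $\int_0^{T_0}\Psi_\zeta\,dt\le-1$ for every curve in Lemma A.2(iii).

*Proof of Lemma A.3:* If $r=0$, there is no such curve. Otherwise, put $X^2=\sum_j\sigma_j^2E_j^2$. Both $\|\dot x\|^2$ and $\|\dot y\|^2$ have time average $\frac12\sum_j\sigma_j^2E_j$. By (5) and (C3), $\langle x,\dot x\rangle^2$ has average $X^2/8$. The Cauchy–Schwarz inequality gives
$$1\le X\Big(\sum_j\sigma_j^{-2}\Big)^{1/2},\qquad\sum_j\sigma_j^2E_j\le X\Big(\sum_j\sigma_j^2\Big)^{1/2}\le\chi X^2.\tag{6}$$
Hence the average of $\Psi_\zeta$ is at most $-(\lambda/4-(1-\tau)\chi)/\sum_j\sigma_j^{-2}<0$. Moreover, $\Psi_\zeta$ is a trigonometric polynomial with bounded coefficients and frequencies in a fixed finite set. Its nonconstant terms therefore have uniformly bounded integrals, and any large $T_0$ works. $\square$

The next lemma uses the rigidity argument for contraction semigroups from [DS73].

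**Lemma A.4.** Under the hypotheses of Theorem 3.2(iii), take $z^*=0$ and let $\varphi_t$ be the flow of $\dot z=-F(z)$. Both $\|\varphi_tz\|$ and $\|F(\varphi_tz)\|$ are nonincreasing. Every limit point $\bar z$ of a forward orbit satisfies $F(\varphi_t\bar z)=J\varphi_t\bar z$ for $t\ge0$. In particular, $0$ is the only zero of $F$.

*Proof of Lemma A.4:* The map $F$ is monotone, so $\varphi_t$ is nonexpansive and both norms are nonincreasing. Thus $\|\varphi_t\bar z\|=\|\bar z\|$. For $s\in(0,1)$,
$$\|\varphi_t(s\bar z)\|\le s\|\bar z\|,\qquad\|\varphi_t\bar z-\varphi_t(s\bar z)\|\le(1-s)\|\bar z\|.$$
Equality in the triangle inequality forces $\varphi_t(s\bar z)=s\varphi_t\bar z$. Differentiating in $t$ gives $F(s\varphi_t\bar z)=sF(\varphi_t\bar z)$. Divide by $s$ and let $s\to0$. The last statement follows by considering a constant orbit. $\square$

**Lemma A.5.** Run (1)–(2) with $a_n=b_n=h$ on any $L$-Lipschitz field $F$. If $\gamma:=(2\lambda+1)Lh\le1/20$, then
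$$\|d_n\|\le2\|F_n\|,\qquad\max\{\|m_n\|,\|d_n+F_n\|\}\le20\gamma\|F_n\|,\qquad\|F_n\|\le\tfrac98\|F_{n+1}\|.$$

*Proof of Lemma A.5:* If $\|g_n-g_{n-1}\|\ge\|g_{n-1}\|$, use $\beta_n^G\le1/2$. Otherwise, use (2) and $\|g_n\|\le2\|g_{n-1}\|$. In both cases,
$$\beta_n^G\|g_{n-1}\|\le(2\lambda+1)\|g_n-g_{n-1}\|.$$
The same holds for the discriminator. Put $\hat F_n=(g_n,k_n)$. Then $d_n=-\hat F_n+m_n$ and $\|\hat F_n-F_n\|\le Lh\|d_n\|$. Therefore
$$\|m_n\|\le(2\lambda+1)\|\hat F_n-\hat F_{n-1}\|+\tfrac12\|m_{n-1}\|\le\gamma(\|d_n\|+2\|d_{n-1}\|)+\tfrac12\|m_{n-1}\|.$$
The first two claims hold at $n=0$, since $m_0=0$. Suppose they hold at $n-1$. Then $\|F_n\|\ge(1-2\gamma)\|F_{n-1}\|\ge\frac89\|F_{n-1}\|$, so $\|m_n\|\le\gamma\|d_n\|+16\gamma\|F_n\|$. It follows that
$$\|d_n+F_n\|\le2\gamma\|d_n\|+16\gamma\|F_n\|.$$
Hence $\|d_n\|\le\frac{1+16\gamma}{1-2\gamma}\|F_n\|\le2\|F_n\|$, and the remaining bounds follow. $\square$

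## Appendix B. Proofs of Theorems 3.1–3.4

### B.1 Proof of Theorem 3.1

(i) All iterates and directions lie in a plane containing $\theta_0$ and $w_0$. Choose orthonormal coordinates on it with $\det(\theta_0,w_0)\ge0$, and set $(u_1,u_2,u_3,u_4)=(d^G,\theta,d^D,w)$. Initially $P_{24}=S_0$ and the other minors vanish.

A simultaneous iteration consists of O1, O3, O2, O4, and an alternating iteration consists of O1, O2, O3, O4. The coefficient $s$ is the current value of $\ell_G'$ in O1 and of $-\ell_D'$ in O3. Lemma A.1 shows that $S_n=P_{24}$ is nondecreasing. Finally, $\|z_n\|^2\ge2\|\theta_n\|\|w_n\|\ge2S_n$.

(ii) Stack the runs from $(1,0)$ and $(0,1)$. They share their parameters, so together they form one run on $\sigma\langle\theta,w\rangle$ in dimension two. Its minor $P_{24}$ starts at $1$ and equals the determinant in question. $\square$

### B.2 Proof of Theorem 3.2

*Outline.* We show that $\|F_n\|^2$ loses a fraction of order $h$ within $\mathcal O(1/h)$ iterations. Otherwise, letting $h\to0$ produces an orbit of the gradient flow with constant gradient norm. The next-order change of the squared norm along that orbit is at most $h\int\Psi_\zeta$. Lemmas A.3 and A.4 show that this quantity becomes negative.

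**Step 1: Setting.** Substitute $\theta=\sqrt\alpha\,\theta'$ and $w=w'/\sqrt\alpha$. This makes both learning rates equal to $h$ and leaves (2) unchanged. It replaces $(A,B,C)$ by $(\alpha A,B,C/\alpha)$, which preserves every $V_\sigma$. It therefore suffices to take $\alpha=1$ and $M=2$. We treat two cases together, always with $h\le1$ small enough for Lemma A.5.

*Local case, for (i) and (ii).* Put $L=\|J\|+1$. Choose a closed ball $U$ about the stationary point on which $\|\nabla F-J\|\le h^2$ and, for (i), on which (A3) holds. Outside $U$, replace $F$ by its composition with the projection onto $U$, so that it is $L$-Lipschitz everywhere. Let $\Omega$ be the concentric ball whose radius is smaller by the factor $2^{-h^{-2}-3}$.

By Lemma A.5, a step or half-step at most doubles the distance to the center. A run that is in $\Omega$ thus stays in $U$ for the next $h^{-2}+1$ iterations.

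Let $\Pi$ be the orthogonal projection onto $\ker J$. In (ii), $\Pi=0$. In (i), let $z\in\Omega$ and let $z'$ be a nearest zero of $F$, which lies in $U$. Since $\Pi J=0$,
$$\|\Pi F(z)\|\le h^2\|z-z'\|\le(h^2/\mu)\|F(z)\|.\tag{7}$$

*Global case, for (iii).* Take $z^*=0$, and let $L$ be the Lipschitz constant of $F$. Here $\Omega$ is a closed ball independent of $h$, specified in Step 5.

**Step 2: One iteration.** Write $d_i=-F_i+h\xi_i$. Lemma A.5 gives $\|\xi_i\|\le20(2\lambda+1)L\|F_i\|$. Let $J_i$ be the average of $\nabla F$ over the segment $[z_i,z_{i+1}]$, so that $F_{i+1}=F_i+hJ_id_i$. In the global case, and inside $U$ in the local case, $\langle F_i,J_iF_i\rangle\ge-h^2\|F_i\|^2$. Thus
$$\|F_{i+1}\|^2-\|F_i\|^2\le2h^3\|F_i\|^2+h^2\big(2\langle J_i^\top F_i,\xi_i\rangle+\|J_id_i\|^2\big)\le C_1h^2\|F_i\|^2,\tag{8}$$
where $C_1$ depends only on $L$ and $\lambda$.

**Step 3: Decrease over a window.** We claim that there is a large integer $\nu$ such that, whenever $h\le1/\nu$ and $z_0,\dots,z_n\in\Omega$,
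$$\|F_{n+N}\|^2\le(1-h/\nu)\|F_n\|^2\quad\text{for some }1\le N\le\nu/h.\tag{9}$$

Suppose not, and choose a counterexample for every large $\nu$. In (ii), the game may depend on $\nu$. We have $F_n\neq0$, since otherwise $d_n=0$ and (9) holds. Pass to a subsequence along which $F_n/\|F_n\|$ converges and, in the global case, $z_n\to\hat z$.

Put $i=n+\lfloor t/h\rfloor$. In the local case, $J_i\to J(t):=J$. In the global case, $z_{i+1}=z_i-hF_i+h^2\xi_i$ is a perturbed Euler scheme, so Grönwall's inequality gives $z_i\to\varphi_t\hat z$ and $J_i\to J(t):=\nabla F(\varphi_t\hat z)$. In both cases, another application gives
$$F_i/\|F_n\|\to\zeta(t)=(x(t),y(t)),\qquad\dot\zeta=-J(t)\zeta,\qquad\|\zeta(0)\|=1.$$
These limits are uniform on bounded time intervals.

Each $J(t)$ has the form in (A2), so $\|\zeta\|$ is nonincreasing. The failure of (9) gives $\|\zeta\|\ge1$. Hence $\|\zeta\|\equiv1$, $A(t)x=0$, and $C(t)y=0$. Consequently,
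$$J(t)^\top\zeta=\dot\zeta,\qquad B(t)^\top x=\dot y,\qquad\langle y,\dot y\rangle=-\langle x,\dot x\rangle.\tag{10}$$

Fix $t>0$. Writing gradient differences as averaged Jacobians applied to the steps, we obtain
$$\frac{g_i-g_{i-1}}{h\|F_n\|}\to\dot x,\qquad\frac{k_i-k_{i-1}}{h\|F_n\|}\to\dot y,\qquad\frac{k_i-\nabla_w\mathcal L_D(z_i)}{h\|F_n\|}\to\tau B(t)^\top x=\tau\dot y.$$
If $x(t)\ne0$, the generator's cap in (2) is eventually inactive and $\beta_i^G/h\to\lambda\langle x,\dot x\rangle_+/\|x\|^2$. The analogous statement holds if $y(t)\ne0$. Since $d_{i-1}/\|F_n\|\to-\zeta$, we get, respectively,
$$\frac{\xi_i^G}{\|F_n\|}\to-\lambda\frac{\langle x,\dot x\rangle_+}{\|x\|^2}x,\qquad\frac{\xi_i^D}{\|F_n\|}\to-\tau\dot y-\lambda\frac{\langle y,\dot y\rangle_+}{\|y\|^2}y.$$
If $x(t)=\dot x(t)=0$, the generator's part of $\langle J_i^\top F_i,\xi_i\rangle/\|F_n\|^2$ tends to zero, by (10) and the bound on $\xi_i$. Times with $x(t)=0\ne\dot x(t)$ are isolated and form a null set. The same two remarks apply to $y$.

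It follows that the parenthesis in (8), divided by $\|F_n\|^2$, converges for almost every $t$ to
$$\|\dot x\|^2+(1-2\tau)\|\dot y\|^2-2\lambda\frac{\langle x,\dot x\rangle_+^2}{\|x\|^2}-2\lambda\frac{\langle y,\dot y\rangle_+^2}{\|y\|^2},$$
where $0/0$ is read as $0$. By (10) and $\|x\|,\|y\|\le1$, this is at most $\Psi_\zeta$.

Sum (8) over $\lfloor T/h\rfloor$ iterations and divide by $h\|F_n\|^2$. The left side exceeds $-1/\nu$ because (9) fails. Dominated convergence gives
$$\int_0^T\Psi_\zeta\,dt\ge0\quad\text{for every }T>0.\tag{11}$$

In the local case, and in the global case with $\hat z=0$, we have $J(t)\equiv J$. Also $\zeta(0)\perp\ker J$, by (7) or by invertibility. Then (11) contradicts Lemma A.3.

It remains to treat $\hat z\ne0$. For any $z$, put $\zeta_z(t)=F(\varphi_tz)/\|F(\hat z)\|$ and $\Phi(z)=\int_0^{T_0}\Psi_{\zeta_z}\,dt$. The function $\Phi$ is continuous, and $\zeta=\zeta_{\hat z}$. Let $\bar z$ be a limit point of the bounded orbit $\varphi_t\hat z$. The curve $\zeta_{\bar z}$ has unit norm, and it solves $\dot\zeta=-J\zeta$ by Lemma A.4. Lemma A.3 gives $\Phi(\bar z)\le-1$.

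Hence $\Phi(\varphi_t\hat z)\le-1/2$ for all large $t$. Summing over $t=0,T_0,2T_0,\dots$ contradicts (11). This proves (9).

**Step 4: Linear rate and proof of (i) and (ii).** Choose $h_0\le1/\nu$ with $e^{C_1\nu h_0}\le2$ and $e^{h_0/\nu}\le2$. Suppose that $z_0,\dots,z_n\in\Omega$. Apply (9) repeatedly from time $0$. At least $nh/\nu-1$ windows are completed by time $n$. By (8), the squared norm at most doubles in the unfinished window. Thus
$$\|F_n\|\le2e^{-ch^2n}\|F_0\|,\qquad c=1/(2\nu^2).\tag{12}$$

In the local case, Lemma A.5 now gives $\|z_{n+1}-z_0\|\le4h\|F_0\|/(1-e^{-ch^2})$. If $z_0$ is close enough to the center, induction shows that the run never leaves $\Omega$. The modification of $F$ is then never used. The run has finite length, and its limit is a zero of $F$. If $F$ is affine, the algorithm commutes with dilations about the stationary point, so the conclusion extends to every $z_0$.

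**Step 5: Proof of (iii).** Put
$$\Gamma=2\max_{\|z\|\le R}\|F(z)\|,\qquad R_1=R+\Gamma\|J^{-1}\|+2,\qquad Z=\{z:\|z\|\le R_1,\ \|F(z)\|\le\Gamma\}.$$
Let $\Omega$ be the ball of radius $R_1+1$ about $0$. Lemma A.4 gives $\lim_t\|\varphi_tz\|\le\Gamma\|J^{-1}\|$ for $z\in Z$. The increasing open sets $\{z:\|\varphi_tz\|<R_1-1\}$ therefore cover the compact set $Z$. One of them, with $t=T_1>0$, contains $Z$.

Put $N_1=\lceil T_1/h\rceil$. After reducing $h_0$, Grönwall's inequality gives $\|z_{n+i}-\varphi_{ih}z_n\|\le1$ whenever $z_n\in Z$ and $i\le N_1$. Suppose that $z_0,\dots,z_n\in\Omega$ and $z_n\in Z$. Then the next $N_1$ iterates lie in $\Omega$, and $\|z_{n+N_1}\|\le R_1$. By (12), $z_{n+N_1}\in Z$.

Since $z_0\in Z$, induction shows that (12) holds for all $n$. The run has finite length and converges to the only zero of $F$. $\square$

### B.3 Proof of Theorem 3.3

Sufficiency follows from Theorem 3.2(i). When $r=0$, we take $\lambda=0$, which produces the same iterates as the schedule with no momentum.

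For necessity, suppose that a rule satisfies (3). Fix $\hat z_0$, start at $z^*+s\hat z_0$, and let $s\downarrow0$. The parameters are bounded, so along a subsequence they converge for every $n$. By induction and differentiability at $z^*$, the points $(z_n-z^*)/s$ converge to a run $\hat z_n$ of Algorithm 1 for the linear field $z\mapsto Jz$. This run has nonnegative parameters and satisfies
$$\|J\hat z_n\|\le M\rho^n\|J\hat z_0\|.\tag{13}$$

Suppose that $\sigma_j=\sigma_l=\sigma$ with $j\ne l$, and take $\hat z_0=(p_j,q_l)$. The run stays in $\operatorname{span}\{p_j,p_l\}\times\operatorname{span}\{q_j,q_l\}$, where the field is that of $\sigma\langle\theta,w\rangle$ in dimension two. Theorem 3.1(i) gives $\|J\hat z_n\|^2\ge2\sigma^2$, contradicting (13).

Suppose instead that the rule is a schedule and $r\ge1$. On $\mathbb Rp_1\times\mathbb Rq_1$, the field is that of $\sigma_1\theta w$. By (13), the linear maps $\hat z_0\mapsto\hat z_n$ on this plane tend to zero. This contradicts Theorem 3.1(ii). $\square$

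### B.4 Proof of Theorem 3.4

*Outline.* For (i), we compare the dissipation produced by (2) with the discretization error over a time interval long enough to separate the frequencies. For (ii), we apply Lemma A.1 with an error term of order $\delta$.

We use the following inequality from [MV74]. If finitely many real numbers $\omega_l$ differ pairwise by at least $\gamma>0$, then, for all complex $s_l$ and all $T>0$,
$$\int_0^T\Big|\sum_ls_le^{\mathrm i\omega_lt}\Big|^2dt\ge\Big(T-\frac{2\pi}\gamma\Big)\sum_l|s_l|^2.\tag{14}$$

**Proof of (i).** All constants in $\mathcal O(\cdot)$ are absolute, and $\eta$ is a sufficiently small absolute constant. Let $h$ be the learning rate, and put $\varepsilon=\lambda h=\eta\delta/\kappa^2$ and $T=2\pi\kappa/\delta$. Since $1\le K\le\kappa^2\sum_{l\ge0}(1-\delta)^{2l}\le\kappa^2/\delta$, we have
$$\varepsilon\le\eta/K,\qquad h=\eta\varepsilon/K,\qquad\varepsilon T\le2\pi\eta.\tag{15}$$
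Put $H_n=\|F_n\|^2$ and $v_n=F_n-F_{n-1}=hJd_{n-1}$. Lemma A.5 gives $H_{n-1}\le\frac32H_n$ and $\|m_n\|=\mathcal O(\varepsilon)\|F_n\|$. It also shows that $v_n$ and $v_{n+1}$ are both within $\mathcal O(h\varepsilon)\|F_n\|$ of $-hJF_n$.

*Dissipation.* For $n\ge1$, define
$$Q_n^G=\beta_n^G\langle g_n,v_n^G\rangle\ge0,\qquad Q_n^D=\beta_n^D\langle k_n,v_n^D\rangle\ge0,\qquad Q_n=Q_n^G+Q_n^D.$$
Put $s_n=\langle m_n^G,v_{n+1}^G\rangle$, so that $s_0=0$. From $m_n^G=\beta_n^G(-g_n+v_n^G+m_{n-1}^G)$, we obtain
$$s_n=-Q_n^G+\beta_n^Gs_{n-1}+\mathcal O(h^2+h\varepsilon^2)H_n.$$
Since $\beta_n^GH_{n-1}\le\frac34H_n$, induction gives $s_n\le-Q_n^G+\mathcal O(h^2+h\varepsilon^2)H_n$. The same argument applies to the discriminator. As $J$ is skew-symmetric, $\langle d_n,v_{n+1}\rangle=0$, so $\langle F_n,v_{n+1}\rangle=\langle m_n,v_{n+1}\rangle$. Hence
$$H_{n+1}\le H_n-2Q_n+\mathcal O(h^2+h\varepsilon^2)H_n.\tag{16}$$

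Put $c_n=-\langle g_n,Bk_n\rangle$. Then
$$\langle g_n,v_n^G\rangle=hc_n+\mathcal O(h\varepsilon)H_n,\qquad\langle k_n,v_n^D\rangle=-hc_n+\mathcal O(h\varepsilon)H_n.$$
Formula (2) gives $\beta_n^G\ge\lambda\langle g_n,v_n^G\rangle_+/H_{n-1}$, because the right side is $\mathcal O(\varepsilon)$ and so lies below the cap. It also gives $(\beta_n^G\|g_{n-1}\|)^2\le\lambda Q_n^G$. Combining these with their analogues for the discriminator yields
$$Q_n\ge\frac{h\varepsilon c_n^2}{3H_n}-\mathcal O(h\varepsilon^3)H_n,\qquad\|m_n\|\le\sqrt{\lambda Q_n}+\tfrac12\|m_{n-1}\|.\tag{17}$$

*One window.* Fix $n\ge1$. We may assume $H_n\ne0$ and scale so that $H_n=1$. Put $N=\lceil T/h\rceil\le2T/h$. All sums over $i$ below run over $n\le i<n+N$. The matrix $e^{-hJ}$ is orthogonal, and
$$\|F_{i+1}-e^{-hJ}F_i\|\le h\|m_i\|+h^2\|F_i\|.\tag{18}$$
Thus $H_i=1+\mathcal O(\varepsilon T)=1+\mathcal O(\eta)$ throughout the window. We claim that
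$$\sum_iQ_i\ge\frac{\varepsilon T}{200K}.\tag{19}$$

We may suppose that $\sum_iQ_i\le\varepsilon T/K$. By (15), (17), and the Cauchy–Schwarz inequality,
$$h\sum_i\|m_i\|\le\mathcal O(h\varepsilon)+2h\sqrt{N\lambda\varepsilon T/K}=\mathcal O(\eta/\sqrt K).$$
Let $(x,y)=e^{-tJ}F_n$. By (15) and (18), this curve is within $\mathcal O(\eta/\sqrt K)$ of $F_i$ for $i=n+\lfloor t/h\rfloor$. Therefore $c_i=\langle x,\dot x\rangle+\mathcal O(\eta/\sqrt K)$.

Since $F_n$ lies in the range of $J$, formula (5) applies. Its frequencies $\pm2\sigma_j$ are separated by at least $2\delta/\kappa$. Inequalities (6) and (14) give
$$\int_0^T\langle x,\dot x\rangle^2dt\ge\frac T2\cdot\frac18\sum_j\sigma_j^2E_j^2\ge\frac T{16K}.$$
For small $\eta$, it follows that $h\sum_ic_i^2\ge T/(40K)$. By (17), $\sum_iQ_i\ge\varepsilon T/(160K)-\mathcal O(T\varepsilon^3)$, which proves (19).

Summing (16) and using (15) and (19), we obtain
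$$H_{n+N}\le1-\frac{\varepsilon T}{100K}+\mathcal O\Big(\frac{\eta\varepsilon T}K\Big)\le\exp\Big(-\frac{Nh\varepsilon}{400K}\Big).$$
Iterate over consecutive windows starting at $n=1$. The first step and the unfinished window together cost a factor $1+\mathcal O(\eta)$. Since $h\varepsilon/K=\eta^3\delta^2/(\kappa^4K^2)$, this proves (i).

**Proof of (ii).** Exchanging the players replaces $B$ by $-B^\top$, so we may assume $a_i\ge b_i$. Restrict to the two pairs of singular vectors that attain $\delta$. After scaling the game and the learning rates inversely, the matrix is $\Sigma=\operatorname{diag}(1,1-\delta)$.

Set $(u_1,u_2,u_3,u_4)=(d^G,\theta,\Sigma d^D,\Sigma w)$, and start from $u_2=(1,0)$ and $u_4=(0,1)$. Then $F=(u_4,-\Sigma u_2)$, $\|F_0\|^2=2$, and $P_{24}=1$. An iteration consists of O1, O3, O2, O4 with $s=1$, except that O3 also adds $e=(\Sigma^2-I)u_2$ to $u_3$.

Put $\Delta=8M^2\delta$, and suppose that $n\le(8\Delta)^{-2}$. Since $n\ge1$, we have $\Delta\le1/8$ and $\delta\le1/64$. Up to time $n$, the bound on $F$ gives $\|u_2\|,\|u_4\|\le2M$ and $\|e\|\le4M\delta$. The cap on $\beta^G$ gives $\|u_1\|\le4M$. Thus $e$ changes $P_{13}$ by at most $2\Delta$, and changes $P_{23}$ and $P_{34}$ by at most $\Delta$.

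We show by induction that, after $i\le n$ iterations,
$$P_{24}\ge1-4i\Delta^2\ge\tfrac12,\qquad P_{23}\ge-2\Delta,$$
and the other four minors are nonnegative. Consider the next iteration.

- After O1, $P_{12}\ge1/2$, and $P_{13}$ and $P_{14}$ are nonnegative.
- After O3, $P_{13}\ge1/2-2\Delta\ge1/4$ and $P_{34}\ge1/2-\Delta\ge0$. Since $\beta^D\le1/2$, we still have $P_{23}\ge-2\Delta$.
- After O2, $P_{23}\ge a_i/4-2\Delta$, and $P_{24}$ has not decreased.
- O4 does not decrease $P_{14}$, and it changes $P_{24}$ by at least
$$b_i(a_i/4-2\Delta)\ge b_i^2/4-2\Delta b_i\ge-4\Delta^2.$$

This completes the induction. Finally,
$$\|F_n\|^2\ge2(1-\delta)\|u_2\|\|u_4\|\ge2(1-\delta)P_{24}>\tfrac12=\tfrac14\|F_0\|^2,$$
which contradicts the assumption that the gradient norm has been halved. Hence $n>(8\Delta)^{-2}=(64M^2\delta)^{-2}$. $\square$
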